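\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title[Sharp rates of the Schwarz alternating method]{Sharp convergence rates of the two-subdomain Schwarz alternating method for unconstrained elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:} We study the Schwarz alternating method with two subdomains for unconstrained distributed control of a self-adjoint elliptic equation with bounded measurable coefficients. Gong, Kwok and Tan bounded the maximum norm contraction factor of an error merit function by the factor $\rho_e$ of the state equation. We prove the optimal bound $\rho_e^2$ that they conjectured. For an overlap of positive width we then find the exact worst-case asymptotic rate for each regularization parameter $\alpha$. It is $|\cosh(\delta\sqrt{\nu+\ii\alpha^{-1/2}})|^{-4}$, where $\delta$ is the intrinsic width of the overlap and $\nu$ is a Poincar\'e constant. For each such problem the exponent of this bound is attained as $\alpha\to0$, except possibly when $\alpha^{-1/2}$ lies in a set of density zero. Finally, we prove geometric convergence for every conforming Galerkin discretization. For Lagrange elements of fixed degree on shape regular meshes fitted to subdomains with an overlap of positive width, the rate is uniform in $\alpha$ and the mesh size.

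{\bf Keywords:} Schwarz alternating method, Elliptic optimal control, Kato's inequality, Positive real functions, Finite element methods, Convergence rate.

\section{Introduction}

We are concerned with the optimal control problem
\begin{equation}\label{ocp}
\min_{u\in L^2(\Omega)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
\cL y:=-\operatorname{div}(A\nabla y)+c_0y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^d$ $(d=1,2,3)$ is a bounded Lipschitz domain, $f,y_d\in L^2(\Omega)$ and $\alpha>0$. The real symmetric matrix $A$ is bounded, measurable and uniformly positive definite, and $0\le c_0\in L^\infty(\Omega)$. The unique minimizer is $u=-\alpha^{-1}p$, where the state $y$ and the adjoint state $p$ solve (see \cite{JLions})
\begin{equation}\label{kkt}
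\cL y=f-\alpha^{-1}p,\qquad \cL p=y-y_d,\qquad y,p\in H^1_0(\Omega).
\end{equation}

Solvers for \eqref{kkt} should not deteriorate when $\alpha$ is small. Block preconditioners with this property are constructed in \cite{SZ}, and overlapping Schwarz preconditioners are studied in \cite{TGY}. Domain decomposition iterations with Robin conditions go back to \cite{Benamou} and are optimized in \cite{DH}. For a single elliptic equation, the classical alternating method can be analyzed by orthogonal projections \cite{PLions1} or by the maximum principle \cite{PLions2}. Neither argument applies directly to the indefinite system \eqref{kkt}.

Gong, Kwok and Tan \cite{GKT} observed that the merit function $\eta=e_y^2+\alpha^{-1}e_p^2$ of the errors is a subsolution of $\cL$. Their main result \cite[Theorem 3.4]{GKT} says that if one sweep of the method for $\cL$ contracts the maximum norm by $\rho_e$, then one sweep for \eqref{kkt} contracts $\sup\eta$ by $\rho_e$ as well. They raised three questions. Can $\rho_e$ be replaced by $\rho_e^2$? Is the rate for small $\alpha$ described by that of the operator $\cL+2\alpha^{-1/2}$? Does the finite element version converge geometrically? They answered the first two for the one dimensional Laplacian. Ciaramella, Gong, Kwok and Tan have recently returned to the one dimensional case \cite{CGKT1} and to the continuous and finite difference theory \cite{CGKT2}, where the uniform bound is again the elliptic contraction factor. They also point out that a local solve need not be nonexpansive in the energy norm, which obstructs the usual finite element analysis. To our knowledge the three questions have remained open in general.

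We obtain the following results. In (ii) and (iii) the overlap is assumed to have positive width, and $\delta,\nu>0$ are the constants defined in Section \ref{sec:dec}.
\begin{enumerate}
\item[(i)] The factor $\rho_e$ can be replaced by $\rho_e^2$. For every operator and every decomposition, this is the best bound independent of $\alpha$ (Theorem \ref{th:square}).
\item[(ii)] The asymptotic rate $\rho_c^*(\alpha)$ of $\sup\eta$ satisfies
\[
\rho_c^*(\alpha)\le\Big|\cosh\Big(\delta\sqrt{\nu+\ii\alpha^{-1/2}}\Big)\Big|^{-4}.
\]
For all $\delta,\nu,\alpha>0$ the right-hand side is the exact supremum over the problems with these parameters (Theorem \ref{th:main}).
\item[(iii)] The asymptotic rate for $\cL+2\alpha^{-1/2}$ is $\exp(-(2\sqrt2\,\delta+o(1))\alpha^{-1/4})$ as $\alpha\to0$. An expression of the same form bounds $\rho_c^*(\alpha)$ from above, and also from below if $\alpha^{-1/2}$ avoids a set of density zero (Theorem \ref{th:asym}).
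\item[(iv)] The method converges geometrically for every conforming Galerkin discretization. For Lagrange elements on fitted shape regular meshes and an overlap of positive width, the rate is uniform in $\alpha$ and the mesh size $h$, and it is exponentially small in $1/(h+\alpha^{1/4})$ (Theorem \ref{th:fem}).
\end{enumerate}

We work with a complex form of \eqref{kkt}, a familiar device \cite{Benamou,DH}. For the Laplacian with an imaginary shift, Donzelli, Gander and Haynes \cite{DGH} proved convergence of a Schwarz method by a maximum modulus principle. Result (i) is a short combination of Kato's inequality \cite{Kato} with the comparison argument of \cite{GKT}. The other results rest on a reduction of the iteration to the quotient of two complex energies. In the continuous case we continue this quotient analytically from real shifts. This uses Brune's angle inequality for positive real functions \cite{Brune} and the Phragm\'en--Lindel\"of principle, which was applied to off-diagonal estimates by Coulhon and Sikora \cite{CS}. The estimates for real shifts adapt ideas of Agmon \cite{Agmon} and of Hino and Ram\'irez \cite{HR}. Discrete decay estimates for real elliptic problems can be found in \cite{MP,BD}.

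Besides textbook facts, we shall quote the following two theorems. The first one is elementary when $d=1$.

\begin{Theorem}[{\cite[Theorems 8.17 and 8.25]{GT}}]\label{th:local}
Let $0\le\phi\in H_0^1(\Omega)$ satisfy $\cL\phi\le0$ weakly in $\Omega\cap B_{2R}(x)$. Then $\|\phi\|_{L^\infty(\Omega\cap B_R(x))}\le C\|\phi\|_{L^2(\Omega)}$, where $C$ depends only on $R$, $d$ and $\cL$.
\end{Theorem}

\begin{Theorem}[\cite{Vesentini}]\label{th:ves}
If $z\mapsto E_z$ is a holomorphic family of bounded operators on a Banach space, then the logarithm of the spectral radius of $E_z$ is subharmonic.
\end{Theorem}

Section \ref{sec:alg} sets up the method. Section \ref{sec:cont} proves (i)--(iii) and Section \ref{sec:disc} proves (iv). The example showing that (ii) is sharp is in the Appendix.

We write $|\xi|_A^2=A\xi\cdot\bar\xi$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Square roots are principal, and pointwise relations hold almost everywhere. The constants $C,c>0$ never depend on $\alpha$, the shift $z$ introduced below, the mesh size or the iteration number.

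\section{The Schwarz alternating method for the optimality system}\label{sec:alg}

\subsection{The decomposition}\label{sec:dec}
Let $\Omega=\Omega_1\cup\Omega_2$ with Lipschitz open sets $\Omega_l$, not necessarily connected. Put $O=\Omega_1\cap\Omega_2$ and $G_l=\Omega\setminus\Omega_l$. Let
\[
V=H_0^1(\Omega;\mathbb C),\qquad V_l=\{v\in V:\ v=0\text{ on }G_l\},\qquad V_0=V_1\cap V_2 .
\]
Thus $V_l$ is $H^1_0(\Omega_l;\mathbb C)$ extended by zero. We use the forms
\[
a(w,v)=\int_\Omega A\nabla w\cdot\nabla\bar v+c_0w\bar v,\qquad (w,v)=\int_\Omega w\bar v .
\]
We say that the overlap has \emph{positive width} if
\begin{equation}\tag{H}\label{H}
|G_1|>0,\qquad |G_2|>0,\qquad d_0:=\dist(G_1,G_2)>0 .
\end{equation}
In this case we set
\begin{equation}\label{chi}
\theta_0(x)=\min\{\dist(x,G_2),d_0\},\qquad \chi=1-\theta_0/d_0 .
\end{equation}
The splitting $v=\chi v+(1-\chi)v$ shows that $V=V_1+V_2$. The \emph{intrinsic width} $\delta$ is the supremum of all $\ell$ for which there is a real $\theta\in W^{1,\infty}(\Omega)$ with
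\begin{equation}\label{theta}
0\le\theta\le\ell,\qquad|\nabla\theta|_A\le1,\qquad\theta=0\text{ on }G_2,\qquad\theta=\ell\text{ on }G_1 .
\end{equation}
A multiple of $\theta_0$ shows that $\delta>0$, and Poincar\'e's inequality for functions vanishing on $G_2$ shows that $\delta<\infty$. For the Laplacian on a rectangle cut into two overlapping rectangles, $\delta=d_0$. Finally, let $\nu>0$ be the largest number such that
\begin{equation}\label{nu}
\nu\|v\|_{L^2(O)}^2\le a(v,v)\qquad\forall v\in V .
\end{equation}

\subsection{The algorithm and its convergence rates}
The following is \cite[Algorithm 2.4]{GKT}. As explained there, each step solves a local optimal control problem.

\begin{Algorithm}\label{alg}
Take real $y^{(0)},p^{(0)}\in V$. For $j=2k+l$, with $k=0,1,\dots$ and $l=1,2$, find real $y^{(j)}\in y^{(j-1)}+V_l$ and $p^{(j)}\in p^{(j-1)}+V_l$ such that
\[
a(y^{(j)},v)=(f-\alpha^{-1}p^{(j)},v),\qquad a(p^{(j)},v)=(y^{(j)}-y_d,v)\qquad\forall v\in V_l .
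\]
\end{Algorithm}

Let $e_y^{(j)}=y-y^{(j)}$, $e_p^{(j)}=p-p^{(j)}$ and $\eta^{(j)}=(e_y^{(j)})^2+\alpha^{-1}(e_p^{(j)})^2$. For $t\ge0$, let $\xi^{(j)}$ be the Schwarz iterates for $(\cL+t)\xi=0$ with $0\le\xi^{(0)}\in V$. Let $R_c(k;\alpha)$ and $R_e(k;t)$ be the smallest constants such that
\[
\|\eta^{(2k)}\|_\infty\le R_c(k;\alpha)\|\eta^{(0)}\|_\infty,\qquad
\|\xi^{(2k)}\|_\infty\le R_e(k;t)\|\xi^{(0)}\|_\infty
\]
for all bounded initial errors. The contraction factor of the state equation is $\rho_e=R_e(1;0)$. Both sequences are submultiplicative in $k$, so the asymptotic rates
\[
\rho_c^*(\alpha)=\lim_{k\to\infty}R_c(k;\alpha)^{1/k},\qquad \rho_e^*(t)=\lim_{k\to\infty}R_e(k;t)^{1/k}
\]
exist.

\subsection{An equivalent algorithm for a complex equation}
For $\re z\ge0$ put
\[
b_z(w,v)=a(w,v)+z(w,v),\qquad \|v\|_z^2=a(v,v)+|z|(v,v).
\]
Since $|m_1+zm_2|\ge(m_1+|z|m_2)/\sqrt2$ for $m_1,m_2\ge0$, we have
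\begin{equation}\label{sector}
|b_z(w,v)|\le\|w\|_z\|v\|_z,\qquad |b_z(v,v)|\ge\|v\|_z^2/\sqrt2 .
\end{equation}
For $l=0,1,2$ define $P_l=P_l(z):V\to V_l$ by $b_z(P_lw,v)=b_z(w,v)$ for all $v\in V_l$. Set $Q_l=I-P_l$ and $E_z=Q_2Q_1$, and let $r(z)$ be the spectral radius of $E_z$ on $V$. These operators are holomorphic in $z$ on a neighborhood of $\{\re z\ge0\}$, because $b_z$ is coercive there. From $b_z(Q_lw,Q_lw)=b_z(Q_lw,w)$ we get
\begin{equation}\label{Q}
\|Q_lw\|_z\le\sqrt2\,\|w\|_z .
\end{equation}

From now on
\[
\lambda=\alpha^{-1/2},\qquad w^{(j)}=e_y^{(j)}-\ii\lambda e_p^{(j)} .
\]
The error equations $\cL e_y=-\lambda^2e_p$ and $\cL e_p=e_y$ are equivalent to $(\cL+\ii\lambda)w=0$. Hence
\begin{equation}\label{complex}
w^{(j)}=Q_l(\ii\lambda)w^{(j-1)},\qquad w^{(2k)}=E_{\ii\lambda}^kw^{(0)},\qquad \eta^{(j)}=|w^{(j)}|^2 .
\end{equation}
We also measure the error by
\[
\mathcal E^{(j)}:=\|w^{(j)}\|_{\ii\lambda}^2=\|e_y^{(j)}\|_\lambda^2+\alpha^{-1}\|e_p^{(j)}\|_\lambda^2 .
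\]

\section{Convergence analysis in the continuous case}\label{sec:cont}

\subsection{The optimal uniform bound}
Assumption \eqref{H} is not needed in this subsection. We begin with a weak form of Kato's inequality. It shows that $\sqrt\eta$, and not only $\eta$, is a subsolution.

\begin{Lemma}\label{lem:kato}
Let $\re z\ge0$, $l\in\{1,2\}$, and let $w\in V$ satisfy $b_z(w,v)=0$ for all $v\in V_l$. Then $a(|w|,\varphi)\le0$ for all $0\le\varphi\in V_l$.
\end{Lemma}

\begin{proof}
By density we may take $\varphi\in C_c^\infty(\Omega_l)$. Let $w_\varepsilon=(|w|^2+\varepsilon^2)^{1/2}$. Then $\nabla w_\varepsilon=\re(\bar w\nabla w)/w_\varepsilon$, so $|\nabla w_\varepsilon|_A\le|\nabla w|_A$. For $v=\varphi w/w_\varepsilon\in V_l$,
\[
\re(A\nabla w\cdot\nabla\bar v)=A\nabla w_\varepsilon\cdot\nabla\varphi+\frac{\varphi}{w_\varepsilon}\big(|\nabla w|_A^2-|\nabla w_\varepsilon|_A^2\big)\ge A\nabla w_\varepsilon\cdot\nabla\varphi .
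\]
Thus $0=\re b_z(w,v)\ge\int_\Omega A\nabla w_\varepsilon\cdot\nabla\varphi+c_0\varphi|w|^2/w_\varepsilon$. Let $\varepsilon\to0$ and use dominated convergence.
\end{proof}

\begin{Lemma}\label{lem:comp}
Let $\re z\ge0$, $l\in\{1,2\}$, and let $w,\xi\in V$ with $|w|\le\xi$. Then
\[
|Q_l(z)w|\le Q_l(0)\xi,\qquad \|Q_l(z)w\|_\infty\le\|w\|_{L^\infty(G_l)} .
\]
\end{Lemma}

\begin{proof}
Put $w'=Q_l(z)w$ and $\xi'=Q_l(0)\xi$. They agree with $w$ and $\xi$ on $G_l$, so $\varphi=(|w'|-\xi')^+\in V_l$. By Lemma \ref{lem:kato}, $a(\varphi,\varphi)=a(|w'|-\xi',\varphi)=a(|w'|,\varphi)\le0$, and $\varphi=0$. If $M=\|w\|_{L^\infty(G_l)}<\infty$, then $\varphi=(|w'|-M)^+\in V_l$ likewise satisfies $a(\varphi,\varphi)\le a(|w'|,\varphi)\le0$.
\end{proof}

Let $N_k(z)=\sup\{\|E_z^kw\|_\infty:\ w\in V,\ \|w\|_\infty\le1\}$. Lemma \ref{lem:comp} for the operator $\cL+t$ gives $|E_t^kw|\le E_t^k|w|$. Together with \eqref{complex} this yields
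\begin{equation}\label{RN}
R_c(k;\alpha)=N_k(\ii\lambda)^2,\qquad R_e(k;t)=N_k(t).
\end{equation}

\begin{Theorem}\label{th:square}
For every $k\ge1$,
\begin{equation}\label{square}
\sup_{\alpha>0}R_c(k;\alpha)=\lim_{\alpha\to\infty}R_c(k;\alpha)=R_e(k;0)^2 .
\end{equation}
In particular $\rho_c^*(\alpha)\le\rho_e^*(0)^2$, and for every bounded initial error
\[
\|\eta^{(2k)}\|_\infty\le\rho_e^2\,\|\eta^{(2k-2)}\|_\infty,\qquad k=1,2,\dots .
\]
\end{Theorem}

\begin{proof}
Lemma \ref{lem:comp} and induction give $|E_{\ii\lambda}^kw|\le E_0^k|w|$, so $N_k(\ii\lambda)\le N_k(0)$. For fixed $w$ we have $E_{\ii\lambda}^kw\to E_0^kw$ in $V$ as $\lambda\to0$. The norm $\|\cdot\|_\infty$ is lower semicontinuous under this convergence, so $\liminf_{\lambda\to0}N_k(\ii\lambda)\ge N_k(0)$. Now apply \eqref{RN}.
\end{proof}

\subsection{A convergence criterion in the energy norm}
Passing to the modulus discards the dependence on $\alpha$, so we need a second approach. Fix $z$ with $\re z\ge0$ and let
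\[
W=\{w\in V:\ b_z(w,v)=0\ \ \forall v\in V_0\},\qquad W_l=W\cap V_l .
\]
We call $(w_1,w_2)\in W_1\times W_2$ a \emph{$z$-pair}, and write
\[
w_\pm=w_1\pm w_2,\qquad s_\pm=b_z(w_\pm,w_\pm).
\]
The next lemma uses only \eqref{sector} and the fact that $V$ is the sum of the closed subspaces $V_1$ and $V_2$. It therefore applies to discrete spaces too.

\begin{Lemma}\label{lem:crit}
Let $V=V_1+V_2$ and $0<q<1$. Suppose that every $z$-pair satisfies
\begin{equation}\label{crit}
|s_+-s_-|\le q\,|s_++s_-| .
\end{equation}
Then $r(z)\le q^2$, and for all $w\in V$ and $k\ge1$
\begin{equation}\label{power}
\|E_z^kw\|_z\le20(1-q)^{-1/2}\,k\,q^{2k-1}\|w\|_z .
\end{equation}
\end{Lemma}

\begin{proof}
Applying $Q_0$ to $V=V_1+V_2$ gives $W=W_1+W_2$. The sum is direct because $W\cap V_0=\{0\}$. For $w=w_1+w_2$ and $v=v_1+v_2$ in $W$ define
\[
D(w,v)=b_z(w_1,v_1)+b_z(w_2,v_2),\qquad \|w\|_*^2=\|w_1\|_z^2+\|w_2\|_z^2 .
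\]
Then \eqref{sector} holds for $D$ and $\|\cdot\|_*$, and $D(w,w)=(s_++s_-)/2$. By \eqref{crit}, $|s_+|\ge(1-q)|D(w,w)|$. Therefore
\begin{equation}\label{equiv}
\tfrac12\|w\|_z^2\le\|w\|_*^2\le\sqrt2\,(1-q)^{-1}\|w\|_z^2 .
\end{equation}

For $l=1,2$ the projection $P_l$ maps $W$ into $W_l$, since $V_0\subset V_l$. So $B=I-P_1-P_2$ acts on $W$, and
\begin{equation}\label{DB}
D((I-B)w,v)=b_z(P_1w,v_1)+b_z(P_2w,v_2)=b_z(w,v).
\end{equation}
In particular $D(Bw,w)=(s_--s_+)/2$. For $|\mu|>q$ we obtain
\[
\|(\mu-B)w\|_*\|w\|_*\ge|D((\mu-B)w,w)|\ge(|\mu|-q)|D(w,w)|\ge\frac{|\mu|-q}{\sqrt2}\|w\|_*^2 .
\]
Boundary points of the spectrum are approximate eigenvalues. Hence the spectrum of $B$ lies in $\{|\mu|\le q\}$, and $\|(\mu-B)^{-1}\|_*\le\sqrt2/(|\mu|-q)$ outside this disc. As in the Kreiss matrix theorem, Cauchy's formula on $|\mu|=q(1+1/n)$ gives
\[
\|B^n\|_*\le\sqrt2\,e\,(n+1)q^n,\qquad n\ge1 .
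\]
Finally, $B=Q_2$ on $\ker P_1\subset W$ and $B=Q_1$ on $\ker P_2\subset W$, so $E_z^k=B^{2k-1}Q_1$. With \eqref{Q} and \eqref{equiv} this proves \eqref{power}, since $2^{11/4}e<20$. The bound on $r(z)$ follows.
\end{proof}

\subsection{The optimal bound for a given $\alpha$}
We verify \eqref{crit} by analytic continuation. The following lemma turns exponential decay on the real axis, with any constant, into an exact estimate.

\begin{Lemma}\label{lem:fun}
Let $F_\pm$ be holomorphic in $\mathbb C\setminus(-\infty,0]$, and suppose that for each $\omega$ the values $F_\pm(\omega)$ are nonzero elements of the cone $\{m_1+\omega m_2:\ m_1,m_2\ge0\}$. Assume that for some $M,\ell>0$
\[
|F_+(t)-F_-(t)|\le Me^{-\ell\sqrt t}\,\big(F_+(t)+F_-(t)\big)\qquad\forall t>0 .
\]
Then
\[
|\cosh(\ell\sqrt\omega)|\,|F_+(\omega)-F_-(\omega)|\le|F_+(\omega)+F_-(\omega)|\qquad\text{for }\re\omega>0 .
\]
\end{Lemma}

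\begin{proof}
For $\re\zeta>0$ let $g(\zeta)=\sqrt{F_+(\zeta^2)}/\sqrt{F_-(\zeta^2)}$. The arguments of both roots lie between $0$ and $\arg\zeta$, so $\re g>0$. Thus $\beta=(1-g)/(1+g)$ is holomorphic, $|\beta|<1$, and $\beta$ is real on the positive axis. Moreover
\begin{equation}\label{jouk}
(1+\beta^2)(F_--F_+)=2\beta\,(F_-+F_+)\qquad\text{at }\omega=\zeta^2 .
\end{equation}
On the positive axis, $|\beta|\le2|\beta|/(1+\beta^2)\le Me^{-\ell\zeta}$. The function $\beta_1=e^{\ell\zeta}\beta$ is therefore bounded there, and $|\beta_1|\le e^{\ell\re\zeta}$ everywhere. The Phragm\'en--Lindel\"of principle in each of the two quadrants shows that $\beta_1$ is bounded. The same principle in the half-plane then gives $|\beta_1|\le1$.

Fix $\zeta$ with $|\arg\zeta|<\pi/4$. We claim that
\begin{equation}\label{lens}
2|\im\beta_1(\zeta)|\le1-|\beta_1(\zeta)|^2 .
\end{equation}
This is clear if $\beta_1\equiv\pm1$. Otherwise $\Phi=(1-\beta_1)/(1+\beta_1)$ maps the right half-plane into itself, and $\Phi(\bar\zeta)=\overline{\Phi(\zeta)}$. The Schwarz--Pick lemma at the points $\zeta,\bar\zeta$ gives Brune's inequality $|\im\Phi(\zeta)|/|\Phi(\zeta)|\le|\im\zeta|/|\zeta|$. Hence $|\im\Phi(\zeta)|\le\re\Phi(\zeta)$, which is \eqref{lens}.

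If $\beta(\zeta)=0$, then $F_+(\zeta^2)=F_-(\zeta^2)$ and we are done. Otherwise write $\beta_1(\zeta)=e^{-\tau}$, $\tau=\tau_1+\ii\tau_2$, and $\ell\zeta=x_1+\ii x_2$. Then $|x_2|\le x_1$, and \eqref{lens} reads $|\sin\tau_2|\le\sinh\tau_1$. It follows that
\[
|\sin(2x_2+\tau_2)|\le2x_1+\sinh\tau_1\le\sinh(2x_1+\tau_1).
\]
Using $|\cosh(X+\ii Y)|^2=\cosh^2X-\sin^2Y$, we find
\[
|\cosh(\ell\zeta+\tau)|^2-|\cosh(\ell\zeta)|^2=\sinh(2x_1+\tau_1)\sinh\tau_1-\sin(2x_2+\tau_2)\sin\tau_2\ge0 .
\]
Since $(1+\beta^2)/(2\beta)=\cosh(\ell\zeta+\tau)$, the assertion follows from \eqref{jouk}.
\end{proof}

Under \eqref{H} we define
\[
q(z)=\big|\cosh\big(\delta\sqrt{\nu+z}\big)\big|^{-1},\qquad\re z\ge0 .
\]
The formula $\cosh\sqrt\omega=\prod_{n\ge1}\big(1+\omega\pi^{-2}(n-\frac12)^{-2}\big)$ shows that $|\cosh\sqrt\omega|$ increases with $\re\omega\ge0$ and with $|\im\omega|$. Hence
\begin{equation}\label{mono}
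q(z)\le1/\cosh(\delta\sqrt\nu)<1,\qquad q(z)\le1/|\cosh(\delta\sqrt z)| .
\end{equation}

\begin{Lemma}\label{lem:pair}
Assume \eqref{H} and $\re z\ge0$. Then every $z$-pair satisfies \eqref{crit} with $q=q(z)$.
\end{Lemma}

\begin{proof}
We may assume that the pair is not zero, so that $w_\pm\notin V_0$. For $\omega\notin(-\infty,0]$ let
\[
\hat b_\omega(w,v)=a(w,v)+(\omega-\nu)\int_Ow\bar v .
\]
We have $\hat b_\omega(v,v)=m_1+\omega m_2$, where $m_2=\|v\|^2_{L^2(O)}$ and $m_1=a(v,v)-\nu m_2\ge0$ by \eqref{nu}. Since $\re\omega^{\pm1/2}>0$, the form $\omega^{-1/2}\hat b_\omega$ is coercive on $V$. So there are unique $v_\pm(\omega)\in w_\pm+V_0$ with $\hat b_\omega(v_\pm(\omega),v)=0$ for all $v\in V_0$. They are nonzero and holomorphic in $\omega$. The functions
\[
F_\pm(\omega)=\hat b_\omega(v_\pm(\omega),w_\pm)=\hat b_\omega(v_\pm(\omega),v_\pm(\omega))
\]
are thus holomorphic and satisfy the cone condition of Lemma \ref{lem:fun}. For $t>0$, $F_\pm(t)$ is the minimum of $\hat b_t(v,v)$ over $v\in w_\pm+V_0$.

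Let $\ell>0$ and $\theta$ satisfy \eqref{theta}. For $t>\nu$ put
\[
\kappa=\sqrt{t-\nu},\qquad\phi=\tanh\big(\kappa(\ell/2-\theta)\big),\qquad\phi_0=\tanh(\kappa\ell/2).
\]
Then $\phi=\phi_0$ on $G_2$, $\phi=-\phi_0$ on $G_1$, and $|\nabla\phi|_A\le\kappa(1-\phi^2)\mathbf 1_O$. For $v\in V$, with $X=|\nabla v|_A$ and $Y=\kappa|v|\mathbf 1_O$, we have
\begin{align*}
|\nabla(\phi v)|_A^2+\kappa^2|\phi v|^2\mathbf 1_O
&\le\big(|\phi|X+(1-\phi^2)Y\big)^2+\phi^2Y^2\\
&=X^2+Y^2-(1-\phi^2)(X-|\phi|Y)^2 .
\end{align*}
Hence $\hat b_t(\phi v,\phi v)\le\hat b_t(v,v)$. Multiplication by $\phi/\phi_0$ maps $w_\pm+V_0$ into $w_\mp+V_0$, because $w_+=w_-$ on $G_2$ and $w_+=-w_-$ on $G_1$. Thus $\phi_0^2F_\mp(t)\le F_\pm(t)$, and
\[
\frac{|F_+(t)-F_-(t)|}{F_+(t)+F_-(t)}\le\frac{1-\phi_0^2}{1+\phi_0^2}=\frac1{\cosh(\kappa\ell)}\le2e^{\ell\sqrt\nu}e^{-\ell\sqrt t}.
\]
For $0<t\le\nu$ the last expression exceeds $1$, so it bounds the quotient as well. We apply Lemma \ref{lem:fun} and let $\ell\to\delta$. This gives $|F_+-F_-|\le q(z)|F_++F_-|$ at $\omega=\nu+z$.

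At this point $v_\pm(\omega)=w_\pm$, since $\hat b_{\nu+z}(\cdot,v)=b_z(\cdot,v)$ for $v\in V_0$. So $s_\pm=F_\pm(\nu+z)+zm$, where $m=\|w_\pm\|^2_{L^2(\Omega\setminus O)}$ does not depend on the sign. Consequently $s_+-s_-=F_+-F_-$. The sum $F_++F_-$ is a nonnegative combination of $1$ and $z$, and $\re z\ge0$, so adding $2zm$ does not decrease its modulus. This proves \eqref{crit}.
\end{proof}

It remains to pass from the energy norm to the maximum norm.

\begin{Lemma}\label{lem:transfer}
Assume \eqref{H} and $\re z\ge0$. For $k\ge3$ we have $N_k(z)\le C\|E_z^{k-2}\|_z$ and $\|E_z^k\|_z\le CN_{k-2}(z)$. Consequently
\begin{equation}\label{rates}
\rho_c^*(\alpha)=r(\ii\lambda)^2,\qquad\rho_e^*(t)=r(t).
\end{equation}
\end{Lemma}

\begin{proof}
Let $w'=Q_1w$. By Lemma \ref{lem:kato}, $|w'|$ is a subsolution in $\Omega_1$. Lemma \ref{lem:comp} and Theorem \ref{th:local}, with $x\in G_2$ and $R=d_0/3$, give
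\[
\|E_zw\|_\infty\le\|w'\|_{L^\infty(G_2)}\le C\|w'\|_{L^2(\Omega)} .
\]
With $\chi$ from \eqref{chi}, the identity $b_z(w',\chi^2w')=0$ and the Cauchy--Schwarz inequality give
\[
\int_\Omega\chi^2\big(|\nabla w'|_A^2+(c_0+|z|)|w'|^2\big)\le8\int_\Omega|\nabla\chi|_A^2|w'|^2 .
\]
Since $(1-\chi)w'\in V_2$, we have $E_zw=Q_2(\chi w')$. So $\|E_zw\|_z\le C\|w'\|_{L^2(\Omega)}$ by \eqref{Q}. Estimating $\|w'\|_{L^2(\Omega)}$ by Lemma \ref{lem:comp}, or by \eqref{Q} and Poincar\'e's inequality, we arrive at
\[
\|E_zw\|_\infty+\|E_zw\|_z\le C\min\{\|w\|_\infty,\|w\|_z\}.
\]
Apply this to the first and the last factor of $E_z^k$. Then \eqref{rates} follows from \eqref{RN}.
\end{proof}

We can now state the main theorem.

\begin{Theorem}\label{th:main}
Assume \eqref{H}, let $\alpha>0$, and put $q=|\cosh(\delta\sqrt{\nu+\ii\alpha^{-1/2}})|^{-1}$. Then Algorithm \ref{alg} satisfies
\begin{align}
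\mathcal E^{(2k)}&\le400(1-q)^{-1}k^2q^{4k-2}\,\mathcal E^{(0)},&&k\ge1,\label{energy}\\
\|\eta^{(2k)}\|_\infty&\le Ck^2q^{4k-10}\,\|\eta^{(0)}\|_\infty,&&k\ge3,\label{maxn}
\end{align}
with $C$ independent of $\alpha$ and $k$. In particular
\begin{equation}\label{main}
\rho_c^*(\alpha)\le\Big|\cosh\Big(\delta\sqrt{\nu+\ii\alpha^{-1/2}}\Big)\Big|^{-4}
\le\frac{4}{\big(\cosh(\sqrt2\,\delta\alpha^{-1/4})+\cos(\sqrt2\,\delta\alpha^{-1/4})\big)^2}.
\end{equation}
For any given $\delta,\nu,\alpha>0$, the supremum of $\rho_c^*(\alpha)$ over all problems and decompositions with these parameters equals $q^4$.
\end{Theorem}

\begin{proof}
Lemmas \ref{lem:crit} and \ref{lem:pair} with $z=\ii\lambda$ give \eqref{energy} and $r(\ii\lambda)\le q^2$. By \eqref{mono}, $(1-q)^{-1}$ is bounded independently of $\alpha$. So Lemma \ref{lem:transfer} gives \eqref{maxn} and the first inequality of \eqref{main}. The second follows from \eqref{mono} and $2|\cosh((1+\ii)x)|^2=\cosh2x+\cos2x$. Problems whose rates approach $q^4$ are constructed in Appendix \ref{app}.
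\end{proof}

\subsection{The behavior for small $\alpha$}
Theorem \ref{th:main} is sharp over the class of all problems. We now show that its exponent is also correct for each single problem. We start with real shifts. The compactness argument below is modeled on proofs of Varadhan's formula for the heat semigroup, see \cite{HR}.

\begin{Lemma}\label{lem:real}
Under \eqref{H}, $t^{-1/2}\log r(t)\to-2\delta$ as $t\to\infty$.
\end{Lemma}

\begin{proof}
The upper limit is at most $-2\delta$ because $r(t)\le q(t)^2$. For the lower limit let $g_l=t(\cL+t)^{-1}\mathbf 1_{G_l}\in V$. Then $0\le g_l\le1$, $Q_l(t)g_l=g_l$ and $\|g_l\|_t^2\le t|\Omega|$. Also $g_l\to\mathbf 1_{G_l}$ in $L^2(\Omega)$ as $t\to\infty$. The $Q_l(t)$ are orthogonal projections for $b_t$, so $r(t)=\|Q_2Q_1\|_t^2$. Hence
\[
t\int_{G_1}g_2=b_t(g_1,g_2)=b_t(Q_2Q_1g_1,g_2)\le t|\Omega|\,r(t)^{1/2}.
\]
Suppose that the lower limit is less than $-2\ell$ for some $\ell>\delta$, and put $\varepsilon=e^{-\ell\sqrt t}$. Along a sequence $t\to\infty$ we then have $\int_{G_1}g_2/\varepsilon\to0$. The functions
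\[
\theta_t=-t^{-1/2}\log(g_2+\varepsilon)
\]
take values in $[-t^{-1/2}\log2,\ell]$. Along this sequence they converge in measure to $\ell$ on $G_1$ and to $0$ on $G_2$. For real $\varphi\in C_c^\infty(\Omega)$ we have $b_t(g_2,\varphi^2/(g_2+\varepsilon))\ge0$. After division by $t$ this implies
\[
\int_\Omega\varphi^2|\nabla\theta_t|_A^2\le\frac2{\sqrt t}\int_\Omega|\varphi|\,|\nabla\theta_t|_A|\nabla\varphi|_A+\int_\Omega\Big(1+\frac{c_0}t\Big)\varphi^2 .
\]
Thus $\limsup\int\varphi^2|\nabla\theta_t|_A^2\le\int\varphi^2$ for every $\varphi$. A subsequence of $\theta_t$ converges weakly in $H^1_{\rm loc}(\Omega)$. By lower semicontinuity its limit $\theta$ satisfies $\int\varphi^2|\nabla\theta|_A^2\le\int\varphi^2$ for every $\varphi$, that is, $|\nabla\theta|_A\le1$. So $\theta$ satisfies \eqref{theta}, which contradicts $\ell>\delta$.
\end{proof}

\begin{Theorem}\label{th:asym}
Assume \eqref{H}. Then
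\[
\limsup_{\alpha\to0}\ \alpha^{1/4}\log\rho_c^*(\alpha)=\lim_{\alpha\to0}\ \alpha^{1/4}\log\rho_e^*(2\alpha^{-1/2})=-2\sqrt2\,\delta .
\]
Moreover, there is a set $Z\subset(0,\infty)$ with $|Z\cap(0,L)|=o(L)$ as $L\to\infty$ such that
\[
\frac{\log\rho_c^*(\alpha)}{\log\rho_e^*(2\alpha^{-1/2})}\to1\qquad\text{as }\alpha\to0,\quad\alpha^{-1/2}\notin Z .
\]
\end{Theorem}

\begin{proof}
The limit for $\rho_e^*$ follows from Lemma \ref{lem:real} and \eqref{rates}. Consider
\[
U(z)=\log r(z)+2\log\big|\cosh\big(\delta\sqrt{\nu+z}\big)\big| .
\]
By Theorem \ref{th:ves}, $U$ is subharmonic on a neighborhood of $\{\re z\ge0\}$. By Lemmas \ref{lem:crit} and \ref{lem:pair}, $U\le0$ on this half-plane. So $U$ is majorized by the Poisson integral of its boundary values:
\[
U(t)\le\frac1\pi\int_{\mathbb R}\frac{t\,U(\ii\lambda)}{t^2+\lambda^2}\,d\lambda\le\frac1{2\pi t}\int_{t/2}^tU(\ii\lambda)\,d\lambda\le0,\qquad t>0 .
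\]
Lemma \ref{lem:real} says that $U(t)=o(\sqrt t)$. Hence the mean value $\varepsilon_n$ of $\lambda^{-1/2}|U(\ii\lambda)|$ over $J_n=[2^{n-1},2^n)$ tends to zero. Let $Z$ be the union over $n\ge1$ of the sets
\[
Z_n=\{\lambda\in J_n:\ \lambda^{-1/2}|U(\ii\lambda)|>\sqrt{\varepsilon_n}\}.
\]
By Markov's inequality $|Z_n|\le\sqrt{\varepsilon_n}\,|J_n|$, so $Z$ has density zero. Outside $Z$ we have $U(\ii\lambda)=o(\sqrt\lambda)$. Since $U\le0$ and
\[
\log\rho_c^*(\alpha)=2\log r(\ii\lambda)=2U(\ii\lambda)-2\sqrt2\,\delta\sqrt\lambda+O(1),
\]
both assertions follow.
\end{proof}

\begin{Remark}
\begin{enumerate}
\item The proof of Theorem \ref{th:square} works for any finite number of subdomains visited in a fixed order. Theorems \ref{th:main} and \ref{th:asym} need two subdomains, or two colors.
\item By Lemma \ref{lem:real}, the operator $\cL+\gamma\alpha^{-1/2}$ with $\gamma>0$ has the exponent $-2\sqrt\gamma\,\delta$. So the value $\gamma=2$ proposed in \cite{GKT} is the only one for which Theorem \ref{th:asym} holds.
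\item Estimate \eqref{energy} depends on the coefficients and the geometry only through $\delta$ and $\nu$.
\end{enumerate}
\end{Remark}

\section{Extension to finite element discretizations}\label{sec:disc}

\subsection{The discrete problem}
Let $V_{h,1},V_{h,2}\subset V$ be finite dimensional spaces spanned by real functions. Put $V_h=V_{h,1}+V_{h,2}$ and $V_{h,0}=V_{h,1}\cap V_{h,2}$. The discrete optimality system asks for real $y_h,p_h\in V_h$ with
\[
a(y_h,v)=(f-\alpha^{-1}p_h,v),\qquad a(p_h,v)=(y_h-y_d,v)\qquad\forall v\in V_h .
\]
The discrete method is Algorithm \ref{alg} with $V_h,V_{h,l}$ in place of $V,V_l$. In this section errors are taken with respect to $(y_h,p_h)$, and projections and $z$-pairs refer to the discrete spaces. Relations \eqref{complex} and Lemma \ref{lem:crit} remain valid. We write $r_h(z)$ for the spectral radius of the discrete $E_z$, and set
\[
\mu_h=\sup_{t>0}\ r_h(t)^{1/2}.
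\]
This number involves only the positive definite operators $\cL+t$.

By the \emph{Lagrange case} we mean the following. Assumption \eqref{H} holds, $\Omega$ is a polytope, and $\mathcal T_h$ is a conforming shape regular simplicial mesh of maximal diameter $h$ such that each $\overline{\Omega_l}$ is a union of elements. The space $V_h\subset V$ consists of the continuous piecewise polynomials of a fixed degree, and $V_{h,l}=V_h\cap V_l$. We assume neither mass lumping nor a discrete maximum principle.

Let $I_h$ be the nodal interpolation. For a continuous real $\psi$ and $T\in\mathcal T_h$ of diameter $h_T$, let $\psi_T$ be the value of $\psi$ at the barycenter. For $v\in V_h$ the polynomial $e_T=I_h(\psi v)-\psi_Tv$ on $T$ has the nodal values of $(\psi-\psi_T)v$. Scaling therefore gives
\begin{equation}\label{interp}
\|e_T\|_{L^2(T)}+h_T\|\nabla e_T\|_{L^2(T)}\le C\,(\osc_T\psi)\,\|v\|_{L^2(T)} .
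\end{equation}

\subsection{Convergence analysis}
The first lemma is a form of the classical relation between alternating projections and the angle between subspaces \cite{Aronszajn,PLions1}, combined with the usual partition of unity estimate \cite{TW}.

\begin{Lemma}\label{lem:K}
Let $K\ge1$ be the smallest number such that
\begin{equation}\label{K}
\min_{v\in v_1-v_2+V_{h,0}}\|v\|_t^2\le K\|v_1+v_2\|_t^2\qquad\forall t>0,\ v_l\in V_{h,l}.
\end{equation}
Then $K<\infty$ and $\mu_h=(K-1)/(K+1)$. In the Lagrange case $K\le C(1+\nu^{-1}d_0^{-2})$, where $C$ depends only on $\Omega$, $\cL$, the degree and the shape regularity.
\end{Lemma}

\begin{proof}
Choose a linear map $\Pi:V_h\to V_{h,1}$ with $(I-\Pi)V_h\subset V_{h,2}$. Then $v=(2\Pi-I)(v_1+v_2)$ is admissible in \eqref{K}. In finite dimensions $2\Pi-I$ is bounded for both $a(\cdot,\cdot)$ and $(\cdot,\cdot)$, so $K<\infty$.

In the Lagrange case take $\Pi v=I_h(\chi v)$, which also shows that $V_h=V_{h,1}+V_{h,2}$. We have $\osc_T\chi\le\min\{1,h_T/d_0\}$, and $\osc_T\chi=0$ outside the overlap. So \eqref{interp} gives
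\[
\|\Pi v\|_{L^2(\Omega)}\le C\|v\|_{L^2(\Omega)},\qquad
\|\nabla\Pi v\|_{L^2(\Omega)}\le\|\nabla v\|_{L^2(\Omega)}+Cd_0^{-1}\|v\|_{L^2(O)} .
\]
The bound on $K$ follows from \eqref{nu} and Poincar\'e's inequality.

Now fix $t>0$. Since $Q_0(t)$ is an orthogonal projection, \eqref{K} holds for this $t$ if and only if $s_\mp\le Ks_\pm$ for all $t$-pairs. This is \eqref{crit} with $q=(K-1)/(K+1)$. By \eqref{DB}, $B$ is self-adjoint for the inner product $D$. Hence the best constant in \eqref{crit} is the spectral radius of $B$. That radius equals $r_h(t)^{1/2}$. Indeed, $E_t^k=B^{2k-1}Q_1$. Conversely, $W=\ker P_1+\ker P_2$ by taking orthogonal complements, and $B^{2k}$ equals $Q_1E_t^k$ on $\ker P_1$ and $E_t^k$ on $\ker P_2$. Taking the supremum over $t$ finishes the proof.
\end{proof}

The next lemma takes the place of the maximum principle in passing from real to imaginary shifts.

\begin{Lemma}\label{lem:imag}
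For every $\lambda>0$, all $\ii\lambda$-pairs satisfy \eqref{crit} with $q^2=(2K-1)/(2K+1)$.
\end{Lemma}

\begin{proof}
Write $s_\pm=a_\pm+\ii m_\pm$ with $a_\pm=a(w_\pm,w_\pm)$ and $m_\pm=\lambda(w_\pm,w_\pm)$. Let $\tau>0$. By \eqref{K} with $t=\tau\lambda$ there is $v\in w_-+V_{h,0}$ with $\|v\|_{\tau\lambda}^2\le K(a_++\tau m_+)$. Since $s_-=b_{\ii\lambda}(w_-,v)$, the Cauchy--Schwarz inequality gives
\[
|s_-|^2\le(a_-+m_-/\tau)\|v\|_{\tau\lambda}^2\le K(a_-+m_-/\tau)(a_++\tau m_+).
\]
Taking the infimum over $\tau$ yields
\[
|s_-|^2\le K\big(\sqrt{a_+a_-}+\sqrt{m_+m_-}\big)^2\le2K(a_+a_-+m_+m_-)=2K\re(s_+\bar s_-).
\]
Replacing $w_2$ by $-w_2$ gives the same bound for $|s_+|^2$. With $S=|s_+|^2+|s_-|^2$ we thus have $2\re(s_+\bar s_-)\ge S/(2K)$. Hence $|s_+-s_-|^2\le(1-\frac1{2K})S$ and $|s_++s_-|^2\ge(1+\frac1{2K})S$.
\end{proof}

\begin{Lemma}\label{lem:decay}
In the Lagrange case all $\ii\lambda$-pairs satisfy \eqref{crit} with
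\[
q=5\exp\big(-c\,d_0/(h+\alpha^{1/4})\big),
\]
where $c>0$ depends only on $\Omega$, $\cL$, the degree and the shape regularity.
\end{Lemma}

\begin{proof}
Write $b=b_{\ii\lambda}$ and $\|\cdot\|=\|\cdot\|_{\ii\lambda}$. Let $b_T$ and $\|\cdot\|_T$ be the same expressions integrated over $T$ only. Put $\psi=e^{\sigma\theta_0}$, where $\sigma=c_1/(h+\alpha^{1/4})$ and $0<c_1\le1$. Then $\osc_T\psi\le C\sigma h_T\psi_T$. Since $\|v\|_{L^2(T)}\le\alpha^{1/4}\|v\|_T$, estimate \eqref{interp} gives
\begin{equation}\label{super}
\|I_h(\psi v)-\psi_Tv\|_T\le C\sigma(h+\alpha^{1/4})\psi_T\|v\|_T\le\tfrac12\psi_T\|v\|_T,
\end{equation}
once $c_1$ is fixed small enough.

We have $I_h(\psi w_1)-w_1\in V_{h,0}$, because $\psi=1$ on $G_2$ and $w_1=0$ on $G_1$. Therefore
\begin{align*}
\|w_1\|^2\ge|b(w_1,I_h(\psi w_1))|
&\ge\Big|\sum_T\psi_Tb_T(w_1,w_1)\Big|-\frac12\sum_T\psi_T\|w_1\|_T^2\\
&\ge\Big(\frac1{\sqrt2}-\frac12\Big)\sum_T\psi_T\|w_1\|_T^2 ,
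\end{align*}
so $\sum_T\psi_T\|w_1\|_T^2\le5\|w_1\|^2$. Similarly $w_2-e^{-\sigma d_0}I_h(\psi w_2)\in V_{h,0}$. By \eqref{super} and $\psi_T\le e^{\sigma d_0}$,
\[
|b(w_1,w_2)|\le\tfrac32e^{-\sigma d_0}\sum_T\psi_T\|w_1\|_T\|w_2\|_T\le\tfrac32\sqrt5\,e^{-\sigma d_0/2}\|w_1\|\|w_2\| .
\]
Exchanging the subdomains gives the same bound for $b(w_2,w_1)$. Finally,
\[
s_+-s_-=2b(w_1,w_2)+2b(w_2,w_1),\qquad|s_++s_-|\ge\sqrt2\,(\|w_1\|^2+\|w_2\|^2).
\]
The claim follows with $c=c_1/2$, since $3\sqrt{5/2}<5$.
\end{proof}

\begin{Theorem}\label{th:fem}
For every choice of the spaces $V_{h,1},V_{h,2}$ we have $\mu_h<1$. For every $\alpha>0$ the discrete method satisfies
\begin{equation}\label{fem}
\mathcal E^{(2k)}\le400(1-q)^{-1}k^2q^{4k-2}\,\mathcal E^{(0)},\qquad k\ge1,
\end{equation}
with $q^2=(1+3\mu_h)/(3+\mu_h)<1$. In the Lagrange case \eqref{fem} also holds with
\[
q=\min\Big\{1-c\min\{1,\nu d_0^2\},\ \ 5\exp\Big(-\frac{c\,d_0}{h+\alpha^{1/4}}\Big)\Big\},
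\]
where $c\in(0,1)$ depends only on $\Omega$, $\cL$, the degree and the shape regularity.
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:K}, $\mu_h<1$ and $(2K-1)/(2K+1)=(1+3\mu_h)/(3+\mu_h)$. In the Lagrange case the square root of this number is at most $1-1/(2K+1)\le1-c\min\{1,\nu d_0^2\}$. Now insert Lemmas \ref{lem:imag} and \ref{lem:decay} into Lemma \ref{lem:crit}.
\end{proof}

\begin{Remark}
Theorem \ref{th:square} itself does not carry over to finite elements. Take linear elements on a uniform mesh of an interval, two overlapping subintervals satisfying \eqref{H}, and $\cL y=-y''+6h^{-2}y$. The matrix of $a$ is diagonal, so $r_h(0)=0$. The matrix of $b_{\ii\lambda}$ is tridiagonal with nonzero off-diagonal entries. A local solution that vanishes on $\partial\Omega$ and at an interior node vanishes between them by coercivity, and then on the whole subdomain by the three-term recurrence. So a nonzero interface error never becomes zero, and $r_h(\ii\lambda)>0$.
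\end{Remark}

\begin{Remark}
Theorem \ref{th:square} does carry over to the five-point scheme of \cite[Section 4]{GKT}. At an interior node $x$ of the current subdomain, $(4+\ii\lambda h^2)w(x)$ equals the sum of the four neighboring values of $w$. By the triangle inequality $|w|$ is a discrete subsolution. The discrete maximum principle then gives Lemma \ref{lem:comp}, so the factor $\rho_{e,d}$ in \cite[Theorem 4.8]{GKT} can be replaced by $\rho_{e,d}^2$.
\end{Remark}

\section{Conclusion}
We have shown that $\rho_e^2$ is the best contraction factor that is uniform in $\alpha$. For two subdomains whose overlap has positive width, we have found the exact worst-case asymptotic rate for each $\alpha$ and proved uniform geometric convergence for Lagrange finite elements.

Some questions remain. The comparison with $\cL+2\alpha^{-1/2}$ holds on a logarithmic scale, and we do not know whether the set $Z$ in Theorem \ref{th:asym} can be removed. This set affects only the lower bound on the rate. The constants in Theorem \ref{th:fem} are not claimed to be optimal. Our finite element analysis does not cover three or more colors.

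\appendix
\section{Sharpness in the one dimensional case}\label{app}
Fix $\delta,\nu,\alpha>0$. Let
\[
\Omega=(-1,\delta+1),\qquad\Omega_1=(-1,\delta),\qquad\Omega_2=(0,\delta+1).
\]
Take $A=1$ and $c_0=\gamma$ on $O=(0,\delta)$, and $A=\varepsilon^2$ and $c_0=0$ elsewhere. The intrinsic width is $\delta$. Let $\nu_\varepsilon$ be the constant in \eqref{nu} for $\gamma=0$. Testing with the function that equals $1$ on $O$ and is linear on the two outer intervals gives $\nu_\varepsilon\le2\varepsilon^2/\delta$. For small $\varepsilon$ we may therefore choose $\gamma=\nu-\nu_\varepsilon\ge0$. The constant in \eqref{nu} is then exactly $\nu$.

A solution of $(\cL+\ii\lambda)w=0$ in $\Omega_1$ with $w(-1)=0$ is a multiple of $\sinh(\sqrt{\ii\lambda}\,(x+1)/\varepsilon)$ on $(-1,0)$. By continuity of $w$ and $Aw'$ at $0$, on $O$ it equals
\[
w(0)\Big(\cosh(\zeta x)+\frac{m_\varepsilon}{\zeta}\sinh(\zeta x)\Big),\qquad
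\zeta=\sqrt{\gamma+\ii\lambda},\quad m_\varepsilon=\varepsilon\sqrt{\ii\lambda}\,\coth\big(\sqrt{\ii\lambda}/\varepsilon\big).
\]
Hence $w^{(2k+1)}(0)=\tau_\varepsilon w^{(2k)}(\delta)$, where
\[
\tau_\varepsilon=\big(\cosh(\zeta\delta)+m_\varepsilon\zeta^{-1}\sinh(\zeta\delta)\big)^{-1}.
\]
By symmetry $w^{(2k+2)}(\delta)=\tau_\varepsilon w^{(2k+1)}(0)$. So $\eta^{(2k)}(\delta)=|\tau_\varepsilon|^{4k}\eta^{(0)}(\delta)$, and $\rho_c^*(\alpha)\ge|\tau_\varepsilon|^4$. As $\varepsilon\to0$ we have $m_\varepsilon\to0$ and $\gamma\to\nu$. Therefore
\[
|\tau_\varepsilon|^4\to\Big|\cosh\Big(\delta\sqrt{\nu+\ii\alpha^{-1/2}}\Big)\Big|^{-4},
\]
which proves the last assertion of Theorem \ref{th:main}.

\end{document}
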